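# The Exact Range of the Ishikawa Parameters in an Extragradient Method With CQ Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Zhu combined an Ishikawa step, an extragradient step and the CQ technique to find a fixed point of an $L$-Lipschitz pseudocontraction that solves a pseudomonotone equilibrium problem in a Hilbert space. Their Ishikawa parameters satisfy $\alpha<\beta<1/(\sqrt{1+L^2}+1)$. For $L>1$ and constant $\alpha,\beta\in(0,1)$, with their other hypotheses unchanged, we prove that the algorithm converges to a solution of every solvable problem if and only if
$$\beta<\frac1{1+L}\quad\text{and}\quad\alpha\le\min\Big\{\frac{2\beta}{1+2\beta+L^2\beta^2},\ \frac{2\beta(1-\beta-L\beta)}{(1-L\beta)^2}\Big\}.$$
For $\beta\le 1/(1+L)$, the plain Ishikawa iteration converges weakly to a fixed point, for every such operator having one, if and only if $\alpha$ is strictly below the first bound. Hence, on an open set of parameters, adding the CQ technique destroys convergence. This already happens in the plane.

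*Mathematics Subject Classification.* 47J25; 47H09; 65K10.

*Keywords.* Pseudocontractive operator, Ishikawa iteration, CQ technique, Equilibrium problem, Sharp parameter range.

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. Given an $L$-Lipschitz pseudocontraction $T:C\to C$ and a bifunction $f:C\times C\to\mathbb R$, we look for $p\in C$ with
$$Tp=p\quad\text{and}\quad f(p,y)\ge0,\ \forall y\in C.\tag{1}$$
The second requirement is the equilibrium problem of [3], whose solution set is written $EP(f,C)$.

Mann's iteration can fail for Lipschitz pseudocontractions [4]. The standard replacement is Ishikawa's scheme [7],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT[(1-\beta_n)x_n+\beta_nTx_n].\tag{2}$$
Ishikawa proved its convergence for compact $C$ when $\alpha_n\le\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$. Without compactness, strong convergence is often obtained by the CQ technique, which projects the initial point onto $C$ cut by two half-spaces. It was developed for Fejér monotone methods by Bauschke and Combettes [1], following Haugazeau, and for nonexpansive mappings in [8, 9]. Zhou [13] applied it to (2) with
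$$\alpha_n\le\beta_n,\qquad\limsup_{n\to\infty}\beta_n<\beta_*:=\frac1{\sqrt{1+L^2}+1}.\tag{3}$$
The same restriction appears in [6, Theorem 6.1]. The larger bound $\beta_n<1/(1+L)$ is known for methods that use a different cut, normal to $(I-T)[(1-\beta_n)x_n+\beta_nTx_n]$; see [11] and [6, Theorems 5.1, 5.2 and 6.2].

Yao, Liou and Zhu [12] solved (1) by inserting the extragradient step of [10] between the Ishikawa step and the CQ projection (Algorithm 3.1 below). They assume a slightly stronger form of (3).

This raises two questions which, to our knowledge, have not been considered. For exactly which constant pairs $(\alpha,\beta)$ does that algorithm converge? And when (2) converges for all operators, does it still converge after the CQ step is attached?

We answer both for $L>1$. Put
$$\varphi_1(\beta)=\frac{2\beta}{1+2\beta+L^2\beta^2},\qquad\varphi_2(\beta)=\frac{2\beta(1-\beta-L\beta)}{(1-L\beta)^2}\quad(L\beta<1),\qquad\varphi=\min\{\varphi_1,\varphi_2\}.$$
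The answer to the first question is the set
$$R_L=\Big\{(\alpha,\beta):0<\beta<\frac1{1+L},\ 0<\alpha\le\varphi(\beta)\Big\}.$$
Its two boundary arcs meet at $(\beta_*,\beta_*)$, the corner of the classical triangle (3). Necessity is the harder part. The CQ technique does not retain old cuts, so it is not enough to exhibit one cut that removes the solution, and we have to control a whole trajectory.

The answer to the second question is no. For $\beta\le1/(1+L)$, we show that (2) converges weakly whenever $\alpha<\varphi_1(\beta)$ and $T$ has a fixed point, even where it is not Fejér monotone.

## 2. Preliminaries

An operator $T:C\to C$ is pseudocontractive exactly when $A=I-T$ is monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge0,\ \forall x,y\in C.$$
We use the following notation.

- $P_K$ is the metric projection onto a nonempty closed convex set $K$.
- $Fix(T)=\{x\in C:Tx=x\}$ and $\Omega=Fix(T)\cap EP(f,C)$.
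- $\omega_w(x_n)$ is the set of weak subsequential limits of $\{x_n\}$.

**Lemma 2.1 ([13]).** *If $T:C\to C$ is continuous and pseudocontractive, then $Fix(T)$ is closed and convex. Moreover, $\omega_w(x_n)\subset Fix(T)$ whenever $\{x_n\}\subset C$ and $\|x_n-Tx_n\|\to0$.*

**Lemma 2.2 ([10]; see [12, (18) and (26)]).** *Suppose that $f$ satisfies (A1)–(A5) of Section 3. For $z\in C$ and $\tau>0$, let $y$ and $u$ minimize $f(z,\cdot)+\frac1{2\tau}\|z-\cdot\|^2$ and $f(y,\cdot)+\frac1{2\tau}\|z-\cdot\|^2$ over $C$, respectively. Then, for $w\in C$ and $p\in EP(f,C)$,*

(i) $\tau[f(z,w)-f(z,y)]\ge\langle z-y,w-y\rangle$;

(ii) $\|u-p\|^2\le\|z-p\|^2-(1-2\mu_1\tau)\|y-z\|^2-(1-2\mu_2\tau)\|u-y\|^2$.

Under the same assumptions, Minty's argument gives $EP(f,C)=\bigcap_{y\in C}\{p\in C:f(y,p)\le0\}$, so this set is closed and convex.

**Lemma 2.3 ([2, 8]).** *Let $K\subset H$ be nonempty, closed and convex, and let $\omega_w(x_n)\subset K$.*

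(i) *If $\|x_n-x_0\|\le\|P_Kx_0-x_0\|$ for all $n$, then $x_n\to P_Kx_0$.*

(ii) *If $\lim_n\|x_n-p\|$ exists for every $p\in K$, then $\{x_n\}$ converges weakly to a point of $K$.*

The last lemma describes one Ishikawa step $x\mapsto z$. For $x\in C$ and $\alpha,\beta\in(0,1)$, write
$$a=Ax,\qquad v=x-\beta a,\qquad d=x-Tv=\beta Ax+Av,\qquad z=x-\alpha d.\tag{4}$$

**Lemma 2.4.** *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with $L\ge1$, and let $p\in Fix(T)$. Then*

(i) $\|d-a\|\le L\beta\|a\|$ *and* $\langle d-a,a\rangle\le\beta\|a\|^2$;

(ii) $\|z-p\|^2\le\|x-p\|^2-2\alpha\beta\langle d-\beta a,a\rangle+\alpha^2\|d\|^2$;

(iii) $\|z-p\|^2\le\|x-p\|^2-\alpha(\varphi(\beta)-\alpha)\|d\|^2$ *if* $\beta<1/(1+L)$.

*Proof.* Part (i) follows from $d-a=Tx-Tv$ and $x-v=\beta a$. Since $\langle Ax,x-p\rangle\ge0$ and $\langle Av,v-p\rangle\ge0$, we have
$$\langle d,x-p\rangle\ge\langle Av,x-v\rangle=\beta\langle d-\beta a,a\rangle,$$
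which gives (ii).

By (i), $\langle d-a,a\rangle=\beta s\|a\|^2$ for some $s\in[-L,1]$, and
$$\langle d-\beta a,a\rangle=(1-\beta+\beta s)\|a\|^2,\qquad\|d\|^2\le(1+2\beta s+L^2\beta^2)\|a\|^2.\tag{5}$$
The function $s\mapsto2\beta(1-\beta+\beta s)-\varphi(\beta)(1+2\beta s+L^2\beta^2)$ is affine. It is nonnegative at $s=1$ because $\varphi\le\varphi_1$, and at $s=-L$ because $\varphi\le\varphi_2$. As $\varphi(\beta)>0$, we get $2\beta\langle d-\beta a,a\rangle\ge\varphi(\beta)\|d\|^2$. Now (iii) follows from (ii). □

## 3. Main results

We first determine the range of the algorithm of [12] and then compare it with that of (2).

Fix $L>1$, and let $T:C\to C$ be an $L$-Lipschitz pseudocontraction. The hypotheses on $f$ are those of [12]:

(A1): $f(x,x)=0$ on $C$;

(A2): $f(y,x)\le0$ whenever $f(x,y)\ge0$;

(A3): $f$ is sequentially weakly continuous on $C\times C$;

(A4): each $f(x,\cdot)$ is convex and subdifferentiable;

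(A5): there are $\mu_1,\mu_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+\mu_1\|x-y\|^2+\mu_2\|y-z\|^2$ for all $x,y,z\in C$.

Of the following two conditions, the first is that of [12] and the second replaces (3).

(C1): $0<\inf_n\tau_n\le\sup_n\tau_n<\min\{\frac1{2\mu_1},\frac1{2\mu_2}\}$;

(C2): $(\alpha_n,\beta_n)\in R_L$ for all $n$, and $\inf_n\alpha_n>0$.

**Algorithm 3.1 ([12]).** *Step 0. Choose $x_0\in C$ and put $n=0$.*

*Step 1. Put $z_n=(1-\alpha_n)x_n+\alpha_nT[(1-\beta_n)x_n+\beta_nTx_n]$.*

*Step 2. Put*
$$y_n=\arg\min_{w\in C}\Big\{f(z_n,w)+\frac{\|z_n-w\|^2}{2\tau_n}\Big\},\qquad u_n=\arg\min_{w\in C}\Big\{f(y_n,w)+\frac{\|z_n-w\|^2}{2\tau_n}\Big\}.$$

*Step 3. Form the sets*
$$C_n=\{q\in C:\|u_n-q\|\le\|x_n-q\|\},\qquad Q_n=\{q\in C:\langle x_n-q,x_0-x_n\rangle\ge0\}.$$

*Step 4. Put $x_{n+1}=P_{C_n\cap Q_n}x_0$, increase $n$ by one and repeat from Step 1.*

We say that the algorithm *breaks down* if some $C_n\cap Q_n$ is empty. Whenever $x_{n+1}$ exists,
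$$\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2=\|x_{n+1}-x_n\|^2+2\langle x_{n+1}-x_n,x_n-x_0\rangle,\tag{6}$$
and the last term is nonnegative because $x_{n+1}\in Q_n$. Thus $\|x_n-x_0\|$ is nondecreasing for any choice of parameters.

**Theorem 3.2.** *Assume (A1)–(A5), (C1), (C2) and $\Omega\ne\emptyset$. Then Algorithm 3.1 does not break down, and $x_n\to P_\Omega x_0$.*

*Proof.* We use (C2) only through the following consequences, the first of which comes from Lemma 2.4(iii):
$$\|z_n-p\|\le\|x_n-p\|\ \ (p\in Fix(T)),\qquad\inf_n\alpha_n(1-L\beta_n)>0.\tag{7}$$
For $p\in\Omega$, Lemma 2.2(ii) and (7) give
$$(1-2\mu_1\tau_n)\|y_n-z_n\|^2+(1-2\mu_2\tau_n)\|u_n-y_n\|^2\le\|x_n-p\|^2-\|u_n-p\|^2.\tag{8}$$
Hence $\Omega\subset C_n$. Also $Q_0=C$, and $C_n\cap Q_n\subset Q_{n+1}$ by the characterization of the projection. By induction, all iterates exist and $\Omega\subset C_n\cap Q_n$. In particular,
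$$\|x_n-x_0\|\le\|P_\Omega x_0-x_0\|.\tag{9}$$

From (6) and (9), $\|x_{n+1}-x_n\|\to0$. As $x_{n+1}\in C_n$, we get $\|x_n-u_n\|\le2\|x_{n+1}-x_n\|\to0$. The right side of (8) therefore tends to zero. By (C1), $y_n-z_n\to0$ and $u_n-y_n\to0$, so $x_n-z_n\to0$. Lemma 2.4(i) gives
$$\|x_n-z_n\|\ge\alpha_n(1-L\beta_n)\|x_n-Tx_n\|,$$
and hence $x_n-Tx_n\to0$.

Let $q\in\omega_w(x_n)$. Then $q\in Fix(T)$ by Lemma 2.1. The corresponding subsequences of $\{z_n\}$ and $\{y_n\}$ also converge weakly to $q$. Passing to the limit in Lemma 2.2(i), with (A1), (A3) and (C1), gives $q\in EP(f,C)$. Lemma 2.3(i) and (9) finish the proof. □

The next theorem shows that no point can be added to $R_L$. It uses $f=0$, for which (A1)–(A5) hold with any $\mu_1,\mu_2$, and $u_n=y_n=z_n$.

**Theorem 3.3.** *Let $(\alpha,\beta)\in(0,1)^2\setminus R_L$. Take $H=C=\mathbb R^2$, $f=0$, $\alpha_n\equiv\alpha$ and $\beta_n\equiv\beta$. There are a piecewise affine $L$-Lipschitz pseudocontraction $T$ with a unique fixed point $p$, and a point $x_0$, for which Algorithm 3.1 either breaks down or does not converge to $p$.*

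*Proof.* **Case 1: $\alpha>\varphi_1(\beta)$.** Identify $\mathbb R^2$ with $\mathbb C$ and put
$$Tx=(1+i\omega)x,\qquad\omega=\sqrt{L^2-1}.\tag{10}$$
Then $I-T$ is skew, $|Tx|=L|x|$ and $Fix(T)=\{0\}$. The step (4) is $z=(1-\zeta)x$, where $\zeta=\alpha\beta\omega^2-i\alpha(1+\beta)\omega$, and
$$|1-\zeta|^2-1=\alpha\omega^2\big[\alpha(1+2\beta+L^2\beta^2)-2\beta\big].\tag{11}$$
In the present case $|1-\zeta|>1$, so $|\zeta|^2>2\operatorname{Re}\zeta>0$.

Take $x_0\ne0$, and suppose that all iterates exist and $x_n\to0$. Put $g_n=\langle x_n,x_0-x_n\rangle$. We claim that $x_n\neq0$ and $g_n\le0$ for all $n$. This holds for $n=0$. If it holds for $n$, the Karush–Kuhn–Tucker conditions for Step 4 give $\lambda,\nu\ge0$ with
$$x_0-x_{n+1}=\lambda(x_0-x_n)+\nu(x_n-z_n).$$
Here $\nu>0$, since otherwise $x_{n+1}=P_{Q_n}x_0=x_n\notin C_n$. Taking the inner product with $x_{n+1}$ and using complementary slackness, we get
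$$g_{n+1}=\lambda g_n+\tfrac\nu2(|x_n|^2-|z_n|^2)<0.$$
This proves the claim.

Since $|x_n-x_0|$ increases to $|x_0|$,
$$0\le|x_0|^2-|x_n-x_0|^2=|x_n|^2+2g_n\le|x_n|^2.$$
Write $\Delta_n=x_{n+1}-x_n$. The last display and (6) imply
$$|g_n|\le\tfrac12|x_n|^2,\qquad|\Delta_n|\le|x_n|,\qquad0\le\langle\Delta_n,x_n-x_0\rangle\le\tfrac12|x_n|^2.$$
Along a subsequence, $x_n/|x_n|\to e$ and $\Delta_n/|x_n|\to e'$, where $|e'|\le|e|=1$ and both limits are orthogonal to $x_0$. As we are in the plane, $e'=-\gamma e$ for some $\gamma\in[-1,1]$.

The inclusion $x_{n+1}\in C_n$ reads $|\zeta x_n+\Delta_n|\le|\Delta_n|$. In the limit, $|\zeta-\gamma|\le|\gamma|$. Thus $|\zeta|^2\le2\gamma\operatorname{Re}\zeta\le2\operatorname{Re}\zeta$, a contradiction.

**Case 2: $\alpha\le\varphi_1(\beta)$.** We construct an operator whose iterates run along the first coordinate axis and pass the abscissa of the fixed point, which lies far from that axis.

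*Choice of constants.* For $0<m<\min\{1+L,1/\beta\}$, put
$$\theta=1-\beta m\in(0,1),\qquad r=1-\frac\alpha2m(\theta+\beta)=1-\frac\alpha{2\beta}(1-\theta)(\theta+\beta).$$
Since $\alpha\le\varphi_1(\beta)\le2\beta/(1+\beta)^2$ and $(1-\theta)(\theta+\beta)\le(1+\beta)^2/4$, we have $3/4\le r<1$.

For all $m$ near the upper end of its interval,
$$\alpha(\theta+\beta)^2>2\beta\theta.\tag{12}$$
Indeed, if $\beta<1/(1+L)$, then $\alpha>\varphi_2(\beta)$, which is (12) at $m=1+L$. Otherwise the upper end is $1/\beta$, where $\theta=0$.

For each $j\ge1$, $r^j-\theta$ is a polynomial in $m$ of degree $2j$. We can therefore fix $m$ satisfying (12) with $\theta\ne r^j$ for all $j\geq1$. The numbers $r^{-j}$ and $\theta r^{-j}$, $j\ge0$, are then pairwise distinct, and their ratios are bounded away from $1$.

By (12), $1-r>\theta(1-\theta)/(\theta+\beta)$, so we can choose $b$ with
$$r<b<\frac{\theta^2+\beta}{\theta+\beta}.$$
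Let $\ell(t)=mt(b-t)$. For $t\ge1$,
$$\beta\ell(t)+\ell(\theta t)=mt\big[(\theta+\beta)b-(\theta^2+\beta)t\big]<0.$$
Fix an integer $J\ge0$ with $\theta r^{-J}>b$. By the last display, there are numbers $c_0,\dots,c_J$ with
$$c_j>\ell(r^{-j}),\qquad-\beta c_j>\ell(\theta r^{-j}).\tag{13}$$
Set $c_j=0$ for $j>J$.

For $\varepsilon\ge0$, define $t_{-1},t_0,t_1,\dots$ by
$$t_{-1}=r,\qquad t_{j-1}=rt_j+\tfrac12\alpha\beta mb\,\varepsilon^2c_j\quad(j\ge0).\tag{14}$$
Since $r^jt_j$ is constant for $j\ge J$, we have $r^jt_j\to1$ uniformly in $j$ as $\varepsilon\to0$. For small $\varepsilon$, the sequence $\{t_j\}$ thus increases to infinity. Also, the nodes $t_j,\theta t_j$ ($j\ge0$) are distinct and ordered as for $\varepsilon=0$.

*Definition of the operator.* Let $\chi_\varepsilon:\mathbb R\to\mathbb R$ be continuous, affine between consecutive nodes and constant to the left of the smallest node, with
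$$\chi_\varepsilon(t_j)=c_j,\qquad\chi_\varepsilon(\theta t_j)=-\beta(1-\Lambda\varepsilon^2)c_j\qquad(j\ge0).$$
Only finitely many of these values are nonzero, and $\chi_0$ does not depend on $\Lambda$. We fix $\Lambda$ so large that
$$\Lambda>\sup|\chi_\varepsilon|,\qquad4m\Lambda>(\operatorname{Lip}\chi_\varepsilon+mb)^2\tag{15}$$
for $\varepsilon=0$. By continuity, (15) persists for small $\varepsilon>0$.

For $\sigma>0$, let
$$\ell_\sigma(t,\rho)=m\big[(b-2\sigma)t+\sigma^2+(b-\sigma)^2\rho\big].$$
Direct calculation gives
$$\ell_\sigma(\sigma,0)=\ell(\sigma),\qquad\ell_b(t,0)=mb(b-t),\qquad\ell_\sigma(-b\rho,\rho)=m\sigma^2(1+\rho).\tag{16}$$
With the finite set $\Sigma=\{b\}\cup\{r^{-j},\theta r^{-j}:0\le j\le J\}$, define
$$\psi(t,\rho)=\max\Big\{\chi_\varepsilon(t)+\Lambda\rho,\ \min_{\sigma\in\Sigma}\ell_\sigma(t,\rho)\Big\},$$
$$A(t,w)=\big(m(t+b\varepsilon w),\ \varepsilon\psi(t,\varepsilon w)\big),\qquad T=I-A.$$

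*Properties of the operator.* The map $A$ is continuous and has finitely many affine pieces. On each piece its Jacobian is
$$\begin{pmatrix}m&\varepsilon mb\\ \varepsilon\psi_t&\varepsilon^2\psi_\rho\end{pmatrix}.$$
The symmetric part is positive semidefinite if $4m\psi_\rho\ge(\psi_t+mb)^2$. This holds with equality for each $\ell_\sigma$, and it holds for $\chi_\varepsilon+\Lambda\rho$ by (15). Splitting a line segment among the pieces shows that $A$ is monotone.

The Jacobians of $T$ equal $\operatorname{diag}(1-m,1)+O(\varepsilon)$, uniformly over the pieces, and $\max\{|1-m|,1\}<L$. So $T$ is an $L$-Lipschitz pseudocontraction for small $\varepsilon>0$.

Writing $\rho=\varepsilon w$, the zeros of $A$ are given by $t=-b\rho$ and $\psi(-b\rho,\rho)=0$. By (15) and (16), $\psi(-b\rho,\rho)$ has the sign of $1+\rho$. Hence the only fixed point is
$$p=(b,-1/\varepsilon).$$

Finally, for small $\varepsilon>0$ and all $j\ge0$,
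$$\psi(t_j,0)=c_j,\qquad\psi(\theta t_j,-\beta\varepsilon^2c_j)=-\beta c_j.\tag{17}$$
These are the values of the first entry of the maximum, so it suffices to check that the second entry is smaller. For $j\le J$, this follows from (13), (16) and continuity, using $\sigma=r^{-j}$ and $\sigma=\theta r^{-j}$ respectively. For $j>J$, both points have $\rho=0$ and $t>b$, and there $\ell_b<0=c_j$.

Fix $\varepsilon>0$ for which all these properties hold.

*The trajectory.* Apply (4) at $x=(t_j,0)$, $j\geq0$. By (17),
$$a=(mt_j,\varepsilon c_j),\qquad v=(\theta t_j,-\beta\varepsilon c_j),\qquad d=\beta a+Av=\big(m(\theta+\beta)t_j-\beta mb\varepsilon^2c_j,\ 0\big).$$
By (14), the midpoint of $x$ and $z$ is $(t_{j-1},0)$. The cut generated at $x$ is therefore $\{t\le t_{j-1}\}$.

Start from $x_0=(t_N,0)$. If $x_n=(t_j,0)$ with $j=N-n\ge0$, then $C_n=\{t\le t_{j-1}\}\subset Q_n$, so $x_{n+1}=(t_{j-1},0)$. By induction, $x_{N+1}=(r,0)$, and
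$$\|x_{N+1}-x_0\|^2-\|p-x_0\|^2=(b-r)(2t_N-b-r)-\varepsilon^{-2}.$$
Choose $N$ so large that this is positive. By (6), every later iterate that exists satisfies
$$\|x_n-p\|\ge\|x_{N+1}-x_0\|-\|p-x_0\|>0.\qquad\square$$

**Corollary 3.4.** *Let $\alpha_n\equiv\alpha$ and $\beta_n\equiv\beta$ lie in $(0,1)$, and assume (C1). Algorithm 3.1 converges strongly to a point of $\Omega$ for all $H,C,T,f,x_0$ as above with $\Omega\ne\emptyset$ if and only if $(\alpha,\beta)\in R_L$.*

Removing Steps 2–4 leaves Ishikawa's iteration.

**Algorithm 3.5 ([7]).** *Choose $x_0\in C$ and $\alpha,\beta\in(0,1)$, and put*
$$x_{n+1}=(1-\alpha)x_n+\alpha T[(1-\beta)x_n+\beta Tx_n],\quad n\geq0.$$

**Theorem 3.6.** *Suppose that $Fix(T)\ne\emptyset$, $L\beta<1$, $\alpha<\varphi_1(\beta)$ and*
$$2\big((1+L)\beta-1\big)\big(1-(1+L)\alpha\big)\le L\alpha(1-L\beta).\tag{18}$$
*Then Algorithm 3.5 converges weakly to a fixed point of $T$. Condition (18) follows from the others when $\beta\le1/(1+L)$. If $L\beta\ge1$ or $\alpha\ge\varphi_1(\beta)$, the conclusion fails for a linear $L$-Lipschitz pseudocontraction on $\mathbb R^2$.*

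*Proof.* If $L\beta\ge1$, take $T=-I/\beta$. Then $x_n=x_0$ for all $n$, although $Fix(T)=\{0\}$. If $\alpha\ge\varphi_1(\beta)$, take (10). Then $|x_n|\ge|x_0|$ by (11). This proves the last assertion.

Now let $L\beta<1$ and $\alpha<\varphi_1(\beta)$. Put
$$k=1+L,\qquad\kappa=1-L\beta\in(0,1),\qquad E=\alpha\kappa^2+2\beta(\beta-\kappa)=\kappa^2(\alpha-\varphi_2(\beta)).$$
Note that $\beta-\kappa=k\beta-1$ and
$$\alpha<\varphi_1(\beta)=\frac{2\beta}{\kappa^2+2k\beta}<\frac1k<\frac12.$$
In particular, (18) holds if $\beta\le1/k$.

Assuming (18), we shall find constants $c\ge0$ and $\gamma>0$ such that, in the notation (4),
$$\|z-p\|^2+c\|Az\|^2\le\|x-p\|^2+c\|Ax\|^2-\gamma\|Ax\|^2\tag{19}$$
for all $x\in C$ and $p\in Fix(T)$. This implies that $Ax_n\to0$ and that $\lim_n\|x_n-p\|$ exists. Lemmas 2.1 and 2.3(ii) then give weak convergence.

If $E<0$, then $\beta<1/k$ and $\alpha<\varphi(\beta)$. Since $\|d\|\ge\kappa\|a\|$, Lemma 2.4(iii) gives (19) with $c=0$.

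Let $E\ge0$. The inequality $\alpha<\varphi_1(\beta)$ is equivalent to $E<2k\beta(\beta-\alpha)$, so $\alpha<\beta$. Hence $2\beta(\kappa-\beta)\le\alpha\kappa^2<\beta\kappa$, which yields $\kappa<2\beta<k\beta$. Define the positive numbers
$$\eta=\beta-\alpha\kappa,\qquad\delta=k\alpha\kappa,\qquad\xi=1-(1-\alpha)\kappa=L\eta+\delta,$$
$$Z=(1-\alpha)\xi-L^2\alpha\eta=\xi(1-k\alpha)+L\alpha\delta,\qquad c=\frac{\alpha\eta}Z.$$

We first estimate $\|Az\|$. From $Az-(1-\alpha)d=Tv-Tz$ and $z-v=\beta a-\alpha d$, we get
$$\|Az-(1-\alpha)d\|\le L\|\beta a-\alpha d\|.$$
Monotonicity at $x$ and $z$ gives $\langle Az,d\rangle\le\langle a,d\rangle$. Together these imply
$$\|Az\|^2-\|a\|^2\le L^2\|\beta a-\alpha d\|^2-\|a-(1-\alpha)d\|^2.\tag{20}$$

Put $h=d-\kappa a=(d-a)+L\beta a$. By Lemma 2.4(i),
$$\|h\|^2\le2kL\beta^2\|a\|^2.\tag{21}$$
In terms of $h$, Lemma 2.4(ii) and (20) become
$$\|z-p\|^2-\|x-p\|^2\le\alpha E\|a\|^2-2\alpha\eta\langle a,h\rangle+\alpha^2\|h\|^2,$$
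$$\|Az\|^2-\|a\|^2\le-\delta(\xi+L\eta)\|a\|^2+2Z\langle a,h\rangle+\big(L^2\alpha^2-(1-\alpha)^2\big)\|h\|^2.$$
Add $c$ times the second inequality to the first. The mixed terms cancel, leaving
$$\|z-p\|^2+c\|Az\|^2-\|x-p\|^2-c\|a\|^2\le w_0\|a\|^2+w_1\|h\|^2.\tag{22}$$
Here $w_0=\alpha E-c\delta(\xi+L\eta)$ and $w_1=\alpha^2+c(L^2\alpha^2-(1-\alpha)^2)$ depend only on $\alpha,\beta,L$. By (21), inequality (19) follows once we show that
$$w_0<0\qquad\text{and}\qquad w_0+2kL\beta^2w_1<0.\tag{23}$$

For the first inequality, observe that
$$\delta\eta-E(1-k\alpha)=\alpha\kappa(k\beta-\kappa)-2\beta(\beta-\kappa)(1-k\alpha)\ge0.$$
If $\beta\le\kappa$, the sign follows from $\kappa<k\beta$. If $\beta>\kappa$, it follows from $k\beta-\kappa>L\beta$ and (18). Also,
$$\alpha E=\eta^2-\beta^2(1-2\alpha)<\eta^2.$$
Therefore
$$EZ=\xi E(1-k\alpha)+L\delta\,\alpha E<\delta\eta(\xi+L\eta),$$
which says that $w_0<0$.

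For the second inequality, apply the preceding computation to the operator (10), with $p=0$ and $x\ne0$. Every monotonicity and Lipschitz inequality is an equality for this operator, and so are (21) and (22). Thus
$$(w_0+2kL\beta^2w_1)|a|^2=\big(|1-\zeta|^2-1\big)\big(|x|^2+c|a|^2\big).$$
The right side is negative by (11), since $\alpha<\varphi_1(\beta)$. This proves (23). □

To compare the two ranges, note that $\beta_*$ is the positive root of $1-2\beta-L^2\beta^2$, and
$$\varphi_1(\beta)-\beta=\frac{\beta(1-2\beta-L^2\beta^2)}{1+2\beta+L^2\beta^2},\qquad\varphi_2(\beta)-\beta=\frac{\beta(1-2\beta-L^2\beta^2)}{(1-L\beta)^2}.$$
Hence $\beta<\varphi_1(\beta)<\varphi_2(\beta)$ for $\beta<\beta_*$, and the order is reversed for $\beta_*<\beta<1/L$. Theorems 3.3 and 3.6 now answer the second question.

**Corollary 3.7.** *Let $\beta_*<\beta\le1/(1+L)$ and $\varphi_2(\beta)<\alpha<\varphi_1(\beta)$. Algorithm 3.5 converges weakly to a fixed point for every $L$-Lipschitz pseudocontraction having one. However, there is such an operator on $\mathbb R^2$, with a unique fixed point, for which Algorithm 3.1 with $f=0$ and the same parameters fails to converge to that point from some $x_0$.*

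For example, the corollary applies to $L=2$, $\beta=1/3$ and every $\alpha\in(0,6/19)$. The restriction $\alpha\le\varphi_2(\beta)$ is caused entirely by nonaffine operators, as we show next.

**Corollary 3.8.** *If only affine operators $T$ are allowed in Corollary 3.4, the necessary and sufficient condition becomes $L\beta<1$ and $\alpha\le\varphi_1(\beta)$.*

*Proof.* Necessity follows from $T=-I/\beta$, $f=0$, and from Case 1 of Theorem 3.3.

For sufficiency, put $w=(v+\beta x)/(1+\beta)\in C$. Since $A$ is affine, $d=(1+\beta)Aw$. With $s$ as in (5),
$$2\langle d,x-p\rangle\ge2\langle d,x-w\rangle=\frac{2\beta(1+\beta s)}{1+\beta}\|a\|^2\ge\varphi_1(\beta)(1+2\beta s+L^2\beta^2)\|a\|^2\ge\alpha\|d\|^2.$$
The middle inequality is affine in $s$. It is an equality at $s=1$, and it holds at $s=-L$ because $\varphi_1(\beta)\le2\beta/(1+\beta)$ and $0<1-L\beta<1$. Thus (7) holds and the proof of Theorem 3.2 applies. □

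**Remark 3.9.** The function $\varphi_1$ increases on $(0,1/L]$ to the value $1/(1+L)$. Also $\varphi_2=2u(1-u)$ with $u=\beta/(1-L\beta)$, and $u>1/2$ at $\beta_*$, so $\varphi_2$ decreases on $[\beta_*,1/(1+L)]$.

At $\alpha=\varphi_1(\beta)$ we have $1-k\alpha=\alpha\kappa^2/(2\beta)$, so (18) reduces to $\kappa(\beta-\kappa)\le L\beta$, which holds strictly. Theorem 3.6 therefore applies to every $\beta<1/L$ when $\alpha$ is slightly below $\varphi_1(\beta)$. Over the constant pairs that guarantee convergence, we obtain the following exact values.

| | $\sup\alpha$ | $\sup\beta$ |
|---|---|---|
| Algorithm 3.1 (with CQ) | $\dfrac1{\sqrt{1+L^2}+1}$ | $\dfrac1{1+L}$ |
| Algorithm 3.5 (plain Ishikawa) | $\dfrac1{1+L}$ | $\dfrac1L$ |

For Algorithm 3.5, we leave open the pairs with $1/(1+L)<\beta<1/L$ and $\alpha<\varphi_1(\beta)$ that violate (18).

**Remark 3.10.** The assumption $L>1$ is essential for necessity. If $T$ is nonexpansive, then (7) holds with $L=1$ for every constant pair in $(0,1)^2$. In contrast, for every $L>1$ the set $R_L$ lies in $\{\alpha<\sqrt2-1,\ \beta<1/2\}$. The exact range is thus discontinuous at $L=1$.

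## 4. Acknowledgments

Once (7) is available, the proof of Theorem 3.2 is the usual CQ argument of [1, 9, 12]. Estimate (20) adapts the idea, due to Gorbunov, Loizou and Gidel [5] for the extragradient method, of comparing consecutive residuals through monotonicity and Lipschitz inequalities at the new iterate.
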